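# A POINTWISE ORACLE INEQUALITY FOR ARMA PROBABILITY DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Key Words: Probability density estimation; $e_n$-transform; Generalized jackknife; Padé approximation; Anti-concentration

## SUMMARY

The ARMA density estimator $\hat f_{p,q}(\cdot)$ of Hart and Gray applies the $e_p$-transform to an empirical Fourier series. We consider any density, any fixed point, and orders $1\le p\le q$ with $p$ fixed or growing slowly enough. The estimator is shown to be close, with high probability, to any generalized jackknife whose weights are of moderate size and nearly solve the population Yule-Walker equations. These equations may be singular.

As a consequence, the more rapid convergence theorem of Hart and Gray is extended, at points where the density is positive, from $p=1$ to higher orders and from an auxiliary complex series to the density itself. Their restriction $q=o(\log n)$ is removed. If some negative power of the density is integrable, orders of size $\log n$ give an error of order $n^{-1/2}$, up to logarithms, at a point of analyticity. For fixed $p$ and $q\to\infty$, $q=o(n)$, pointwise consistency for all continuous periodic densities of bounded variation holds if and only if $q/n^{1/4}\to\infty$. All results are pointwise and in probability.

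# CHAPTER I

# INTRODUCTION

## 1.1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f(\cdot)$ on $[-\pi,\pi]$, and put

$$\phi(v)=Ee^{-ivX_1},\qquad \hat\phi(v)=\frac1n\sum_{j=1}^ne^{-ivX_j},\qquad \hat F_m(x)=\sum_{v=1}^m\hat\phi(v)e^{ivx}.$$

Write $F_m=E\hat F_m$ and $F_\infty=\lim F_m$. For $p\le q$, the ARMA estimator of Hart and Gray (1981) is

$$\hat f_{p,q}(x)=\frac1{2\pi}\big[1+2\,\mathrm{Re}\,e_p(\hat F_q(x))\big],$$

where $e_p$ is the transform of Shanks (1955). The case $p=0$ is the Fourier series estimator $\hat f_{0,q}$, whose mean we denote by $f_{0,q}$.

The transform is a ratio of random determinants, and the denominator may be nearly zero. Our aim is to control this ratio without assuming that the fitted autoregressive coefficients converge. Chapter II gives a deterministic inequality for the transform. Chapter III derives from it the main result, Theorem 3.1, and Chapter IV gives the large sample consequences. We first review what is known.

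## 1.2 Earlier Results on ARMA Density Estimation

The principal large sample result of Hart and Gray (1981) is their Theorem 4.4. It states that

$$\frac{F_\infty(x)-e_p(\hat F_q(x))}{F_\infty(x)-\hat F_m(x)}\xrightarrow{P}0 \tag{1.1}$$

when $p=1$, $q\to\infty$, $q=o(\log n)$ and $m=[n^\alpha]$ with $0<\alpha<1/2$. It assumes that $\phi(v+1)/\phi(v)\to R$ with $0<|R|<1$, and it imposes two growth conditions on $\phi(v)/R^v$. A further condition, their (4.9), enters the proof in a form equivalent to

$$e_1(F_q(x))-F_\infty(x)=o(\sqrt{m/n}). \tag{1.2}$$

Hart and Gray leave three problems open:

(i) to treat $p\ge2$;

(ii) to prove the corresponding statement for the density,

$$\frac{f(x)-\hat f_{p,q}(x)}{f(x)-\hat f_{0,m}(x)}\xrightarrow{P}0, \tag{1.3}$$

which does not follow from (1.1); and

(iii) to replace the hypothesis on the random fitted coefficients in their consistency theorem by explicit conditions.

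Each is addressed in Chapter IV.

The closest later work known to us is Hart (1988). He studies an ARMA type estimator whose autoregressive coefficient is a smoothing parameter, and shows that it can have smaller asymptotic mean integrated square error (MISE) than the best tapered series estimator. For coefficients asymptotic to $Kv^{-2}$ the ratio is about 0.63. Our results concern a different loss and do not imply his. Under pointwise loss and a regularity condition on algebraically decaying coefficients, we obtain a gain of a power of $n$ over the truncated series.

## 1.3 Padé Approximation with Noisy Coefficients

The $e_p$-transform is the value of a Padé approximant. Such approximants can diverge because of spurious poles, even for entire functions (see Baker and Graves-Morris (1996)). Costin, Dunne and Meynig (2022) study the order at which noise causes Padé continuation to break down. Dostoglou and Valettas (2024) use anti-concentration of Toeplitz determinants in locating the zeros and poles of random Padé approximants. Our concern is instead the error at a given point of the unit circle.

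Several ideas used below are borrowed. The Jacobian of the Padé map is studied by Beckermann and Matos (2015). Bounding the probability of ill-conditioning by the measure of a tube about a hypersurface is the method of Demmel (1988) and Bürgisser, Cucker and Lotz (2006). Kane (2014) exploits the fact that a polynomial in Gaussian variables is seldom much smaller than its gradient. Comparison with an unknown linear filter is in the spirit of Juditsky and Nemirovski (2009), whose estimator is defined by convex optimization. The step that makes these ideas apply to the unmodified $e_p$-transform is Theorem 2.1.

# CHAPTER II

# THE DETERMINISTIC SETTING: AN INEQUALITY FOR THE $e_p$-TRANSFORM

## 2.1 Definitions and Assumptions

(i) Throughout, $1\le p\le q$, and $p,q,m$ are nonrandom. The Euclidean norm is $\|\cdot\|$. The density is extended with period $2\pi$, and a continuous version is used wherever one exists.

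(ii) A point $x$ is *regular* if $f$ is continuous at $x$ and $F_\infty(x)$ exists. By Fejér's theorem, $f(x)=\frac1{2\pi}[1+2\,\mathrm{Re}\,F_\infty(x)]$ at such a point.

(iii) For $c\in\mathbb C^{2p}$ put $s_0=0$ and $s_l=c_1+\dots+c_l$. Let

$$D(c)=\begin{vmatrix}1&1&\cdots&1\\ c_1&c_2&\cdots&c_{p+1}\\ \vdots&\vdots&&\vdots\\ c_p&c_{p+1}&\cdots&c_{2p}\end{vmatrix}.$$

Let $N(c)$ be the same determinant with first row $(s_0,\dots,s_p)$, and put $T=N/D$. The polynomials $D$ and $N$ are homogeneous of degrees $p$ and $p+1$, and each equals $\pm1$ at the $p$th unit vector. Hence, for every $\tau\in\mathbb C$,

$$\Pi_\tau=D\cdot(N-\tau D)$$

is a nonzero polynomial of degree $2p+1$.

(iv) If $D(c)\ne0$, Cramer's rule gives $T(c)=\sum_{j=0}^pw_js_j$, where $w=w(c)$ is the unique solution of

$$\sum_{j=0}^pw_j=1,\qquad \sum_{j=0}^pw_jc_{l+j}=0\quad(l=1,\dots,p). \tag{2.1}$$

(v) For given $x$, put $a_l=\phi(q-p+l)e^{i(q-p+l)x}$ and $a=(a_1,\dots,a_{2p})$. Define $\hat a$ in the same way from $\hat\phi$. The determinant definition of the transform reads

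$$e_p(\hat F_q(x))=\hat F_{q-p}(x)+T(\hat a).$$

The value assigned when $D(\hat a)=0$ will be immaterial.

(vi) A *weight vector* is any $u=(u_0,\dots,u_p)\in\mathbb C^{p+1}$ with $\sum u_j=1$.

## 2.2 Comparison with an Arbitrary Weight Vector

The weights $w$ can be very large. The proof of the next theorem shows that large weights force $T$ to have a large gradient. Away from the zeros of $\Pi_\tau$, that gradient is in turn controlled by $|T-\tau|$.

**Theorem 2.1** Suppose $\Pi_\tau$ has no zero at distance less than $\eta>0$ from $c$. For a weight vector $u$, let

$$h_j=\sum_{k=0}^pu_ks_{j+k}-\tau,\qquad j=0,\dots,p.$$

Then

$$|T(c)-\tau|\le\|h\|+\frac{6p}{\eta}\|h\|^2.$$

**Proof:** By (2.1), the sum $\sum_jw_js_{j+k}$ does not change as $k$ runs from $0$ to $p$. Thus

$$\sum_{j=0}^pw_js_{j+k}=T,\qquad k=0,\dots,p. \tag{2.2}$$

Multiplying by $u_k$ and summing gives $T-\tau=\sum_jw_jh_j$, so that

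$$|T-\tau|\le\|w\|\,\|h\|. \tag{2.3}$$

Next differentiate (2.2) with respect to $c$, multiply by $w_k$ and sum over $k$. By (2.2), the terms containing $dw_j$ add up to $T\sum_jdw_j=0$. Therefore

$$dT=\sum_{l=0}^{2p}\gamma_l\,ds_l,\qquad \gamma_l=\sum_{j+k=l}w_jw_k.$$

Put $g_l=\sum_{k\ge l}\gamma_k$. Then $g_0=1$, $g_{2p+1}=0$, and $g_l=\partial T/\partial c_l$ for $1\le l\le2p$. Since $\gamma_l=g_l-g_{l+1}$, we have $\|\gamma\|\le1+2\|\nabla T\|$. The $\gamma_l$ are the coefficients of $W^2$, where $W(t)=\sum w_je^{ijt}$. Parseval's theorem and the Cauchy-Schwarz inequality now give

$$\|w\|^2=\frac1{2\pi}\int_{-\pi}^\pi|W|^2\le\Big(\frac1{2\pi}\int_{-\pi}^\pi|W|^4\Big)^{1/2}=\|\gamma\|\le1+2\|\nabla T\|. \tag{2.4}$$

Let $Q$ be a polynomial of degree $d$ with no zero at distance less than $\eta$ from $c$. For a unit vector $e$, the polynomial $\lambda\mapsto Q(c+\lambda e)$ has at most $d$ roots, each of modulus at least $\eta$. Its logarithmic derivative at $0$ thus has modulus at most $d/\eta$. Applying this to $D$ and to $N-\tau D$, we obtain

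$$\|\nabla T\|\le\frac{2p+1}{\eta}|T-\tau|\le\frac{3p}\eta\|w\|\,\|h\|.$$

With (2.4) this gives $\|w\|^2\le1+(6p\|h\|/\eta)\|w\|$, and so $\|w\|\le1+6p\|h\|/\eta$. Substitution in (2.3) completes the proof. ∎

# CHAPTER III

# SMALL SAMPLE PROPERTIES

## 3.1 Introduction

To use Theorem 2.1 we must show that sampling error keeps $\hat a$ away from the zeros of $\Pi_\tau$. The amount of sampling error is measured by

$$\sigma^2=\sigma_{p,q}^2=\min_{c\in\mathbb C^{2p},\ \|c\|=1}\operatorname{var}\Big[\mathrm{Re}\sum_{l=1}^{2p}c_le^{-i(q-p+l)X_1}\Big].$$

For every $x$, this is the least eigenvalue of the covariance matrix of $\sqrt n\,\hat a$, regarded as a vector in $\mathbb R^{4p}$. A nonconstant trigonometric polynomial in $X_1$ has positive variance, so $0<\sigma\le1$.

**Lemma 3.1** (a) For every density and every fixed $p$, $\inf_q\sigma_{p,q}>0$.

(b) If $\int_{-\pi}^\pi f^{-\beta}<\infty$ for some $\beta>0$, then $1/\sigma_{p,q}=O(p^{1/(2\beta)})$ uniformly in $q$.

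**Proof:** Write $V(y)=\sum c_le^{-ily}$ and $g(y)=\mathrm{Re}[e^{-i(q-p)y}V(y)]$, with $\|c\|=1$.

(a) We have $g^2=\frac12|V|^2+\frac12\mathrm{Re}[e^{-2i(q-p)y}V^2]$. Since $\phi(v)\to0$, it follows that $\operatorname{var}g(X_1)\to\frac12E|V(X_1)|^2$ as $q\to\infty$, uniformly in $c$. The limit has a positive minimum on the unit sphere.

(b) Let $b=Eg(X_1)$. Then $\int(g-b)^2\ge\pi(1+b^2)$, while $(g-b)^2\le(2p+1)(1+b^2)$ everywhere. For $t=[(2p+1)\int f^{-\beta}]^{-1/\beta}$, Markov's inequality shows that $\{f<t\}$ has measure at most $1/(2p+1)$. Hence $\int(g-b)^2f\ge(\pi-1)t$. ∎

## 3.2 The Distance from a Hypersurface

The next lemma is a Gaussian form of the tube estimates mentioned in Section 1.3. We give a direct proof. A *standard normal* vector in $\mathbb C^k$ has $2k$ independent $N(0,1)$ real coordinates.

**Lemma 3.2** Let $Z$ be the zero set of a nonzero polynomial $\Pi$ of degree at most $d$ on $\mathbb C^k$, and let $\xi$ be standard normal. For all $\mu\in\mathbb C^k$ and $\eta>0$,

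$$P[\operatorname{dist}(\mu+\xi,Z)\le\eta]\le7kd\eta^2.$$

**Proof:** Put $M_t(y)=E\log|\Pi(y+\sqrt t\,\xi)|$, which is finite for $t>0$. Almost surely $\lambda\mapsto\Pi(y+\lambda\xi)$ is a nonzero polynomial, with at most $d$ roots $\lambda_j$. The law of $\xi$ is invariant under multiplication by $e^{i\theta}$. Averaging over $\theta$ by Jensen's formula gives, for $0<s<t$,

$$M_t(y)-M_s(y)=E\sum_j\log\frac{\max(\sqrt t,|\lambda_j|)}{\max(\sqrt s,|\lambda_j|)}.$$

This difference lies between $0$ and $\frac d2\log(t/s)$. It is at least $\frac12\log(t/s)$ if $y\in Z$, since one root is then zero. The same formula gives $M_t\ge M_0$ off $Z$.

Let $b=k\eta^2$, $b'=(k+1)\eta^2$ and $g=M_b-M_0\ge0$. If $\Gamma_t$ is the density of $\sqrt t\,\xi$, then $g*\Gamma_t=M_{t+b}-M_t$. Suppose $z\in Z$ and $\|y-z\|\le\eta$. For every $v$, the Cauchy-Schwarz inequality gives $\|y-v\|^2/b'\le\|z-v\|^2/b+1$. Hence

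$$\Gamma_{b'}(y-v)\ge(b/b')^ke^{-1/2}\,\Gamma_b(z-v)\ge e^{-3/2}\,\Gamma_b(z-v),$$

and so $g*\Gamma_{b'}(y)\ge\frac12e^{-3/2}\log2$. On the other hand,

$$E[g*\Gamma_{b'}(\mu+\xi)]=M_{1+b'+b}(\mu)-M_{1+b'}(\mu)\le db/2.$$

Markov's inequality gives the result, because $e^{3/2}/\log2<7$. ∎

We now pass to the empirical coefficients. In the rest of this chapter, $C$ denotes absolute constants.

**Lemma 3.3** Let $Z$ be the zero set of a nonrandom, nonzero polynomial of degree at most $2p+1$ on $\mathbb C^{2p}$. For $0<\delta<1$,

$$P\Big[\operatorname{dist}(\hat a,Z)\le\frac{\sigma\sqrt\delta}{p\sqrt n}\Big]\le C\Big(\delta+\frac{p^6}{\sigma^3\delta^{3/2}\sqrt n}\Big).$$

**Proof:** Put $Z'=\sqrt n(Z-a)$ and $S=\sqrt n(\hat a-a)$. Then $S=n^{-1/2}\sum Y_j$, where the $Y_j$ are i.i.d., centered, and satisfy $\|Y_j\|\le2\sqrt{2p}$. Let $\eta=\sigma\sqrt\delta/p$ and $\varepsilon=\eta/\sqrt{8p}$, and define

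$$\chi(y)=P[\operatorname{dist}(y+\varepsilon\xi,Z')\le2\eta].$$

Since $E\|\varepsilon\xi\|^2=\eta^2/2$, we have $\chi\ge1/2$ within distance $\eta$ of $Z'$. The probability to be bounded is therefore at most $2E\chi(S)$.

Differentiation of the normal density shows that the third derivative of $\chi$ in any real unit direction is bounded by $C\varepsilon^{-3}$. Following Lindeberg's method, replace the $Y_j$ one at a time by independent normal vectors with the same mean and real covariance. Both kinds of vector have third absolute moment at most $Cp^{3/2}$. If $S'$ is the resulting normal vector, Taylor's theorem gives

$$|E\chi(S)-E\chi(S')|\le C\varepsilon^{-3}p^{3/2}n^{-1/2}\le Cp^6\sigma^{-3}\delta^{-3/2}n^{-1/2}.$$

Finally, $S'$ is distributed as $\sigma\xi'$ plus an independent vector, with $\xi'$ standard normal. Conditioning on everything except $\xi'$ and using Lemma 3.2, we get

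$$E\chi(S')\le7(2p)(2p+1)(2\eta/\sigma)^2\le168\,\delta.\qquad∎$$

## 3.3 The Oracle Inequality

Let $u$ be a nonrandom weight vector, which may depend on $f$, $x$ and $n$. It defines a generalized jackknife and its mean,

$$\hat G_u(x)=\sum_{j=0}^pu_j\hat F_{q-p+j}(x),\qquad G_u(x)=E\hat G_u(x).$$

Its residuals in the population Yule-Walker equations are $r_l=\sum_{j=0}^pu_ja_{l+j}$. Put

$$B_u=\sum_{j=0}^p|u_j|+\sqrt n\max_{1\le l\le p}|r_l|\ \ge1.$$

The following theorem says that the $e_p$-transform, which uses no knowledge of $u$, imitates $\hat G_u$ whenever $B_u$ is moderate.

**Theorem 3.1** Let $f$ be any density, $x$ any point, $1\le p\le q$, $u$ any nonrandom weight vector and $0<\delta<1$. With probability at least

$$1-C\Big(\delta+\frac{p^6}{\sigma^3\delta^{3/2}\sqrt n}\Big),$$

we have $D(\hat a)\ne0$ and

$$\big|e_p(\hat F_q(x))-\hat G_u(x)\big|\le\frac{54\,p^5B_u^2}{\sigma\,\delta^{3/2}\sqrt n}.$$

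**Proof:** Let $s_l$ and $\hat s_l$ be the partial sums of $a$ and $\hat a$. We apply Theorem 2.1 with $c=\hat a$ and the nonrandom number $\tau=\sum_ku_ks_k$. Then

$$h_j=\sum_{k=0}^pu_k(\hat s_{j+k}-s_{j+k})+\sum_{l=1}^jr_l.$$

Since $E|\hat a_l-a_l|^2\le1/n$, Minkowski's inequality gives $(E|h_j|^2)^{1/2}\le2pB_u/\sqrt n$. Hence $E\|h\|^2\le8p^3B_u^2/n$, and with probability at least $1-\delta$,

$$\|h\|^2\le\frac{8p^3B_u^2}{\delta n}.$$

Outside the event of Lemma 3.3 for $\Pi_\tau$, Theorem 2.1 applies with $\eta=\sigma\sqrt\delta/(p\sqrt n)$. Now

$$e_p(\hat F_q(x))-\hat G_u(x)=T(\hat a)-\tau-h_0,$$

and the modulus of this quantity is at most

$$2\|h\|+\frac{6p}\eta\|h\|^2\le\frac{2\sqrt8\,p^{3/2}B_u}{\sqrt{\delta n}}+\frac{48\,p^5B_u^2}{\sigma\delta^{3/2}\sqrt n}.$$

The result follows because $\sigma,\delta\le1\le B_u$. ∎

**Corollary 3.1** Let $p,q,u$ depend on $n$, with $p^2/\sigma=o(n^{1/6})$. Then

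$$e_p(\hat F_q(x))=G_u(x)+[\hat F_q(x)-F_q(x)]+O_P\Big(\frac{p^5B_u^2}{\sigma\sqrt n}\Big). \tag{3.1}$$

If $p$ is fixed, (3.1) holds for every density, with remainder $O_P(B_u^2/\sqrt n)$.

**Proof:** The difference between $\hat G_u-G_u$ and $\hat F_q-F_q$ is $\sum_ju_j[(\hat s_j-s_j)-(\hat s_p-s_p)]$. Its root mean square is at most $pB_u/\sqrt n$. Now apply Theorem 3.1 with $\delta$ small and fixed. The last assertion follows from Lemma 3.1(a). ∎

In particular, if $D(a)\ne0$ we may take $u=w(a)$. The residuals then vanish, and $G_u(x)=e_p(F_q(x))$. The freedom to choose other weights matters when $D(a)$ is zero or very small.

# CHAPTER IV

# LARGE SAMPLE PROPERTIES

## 4.1 Introduction

Corollary 3.1 reduces the study of $\hat f_{p,q}(x)$ to the construction of one good weight vector. We shall also need the following standard facts about the Fourier series estimator.

**Lemma 4.1** Let $f$ be continuous at $x$.

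(a) For any sequence $m\ge1$, $\hat F_m(x)-F_m(x)=O_P(\sqrt{m/n})$.

(b) If $f(x)>0$, $m\to\infty$ and $m=o(n)$, then $\sqrt{n/m}\,[\hat f_{0,m}(x)-f_{0,m}(x)]$ converges in law to $N(0,f(x)/\pi)$.

(c) If, in addition to the conditions of (b), $x$ is regular, then

$$\frac{|F_m(x)-F_\infty(x)|+\sqrt{m/n}}{|\hat F_m(x)-F_\infty(x)|}=O_P(1),\qquad\frac{|f_{0,m}(x)-f(x)|+\sqrt{m/n}}{|\hat f_{0,m}(x)-f(x)|}=O_P(1).$$

**Proof:** Let $K_m(t)=\sum_{v=1}^me^{ivt}$ and $d_m=(1+2\,\mathrm{Re}\,K_m)/(2\pi)$. Both $|K_m|^2/(2\pi m)$ and $2\pi d_m^2/(2m+1)$ are Fejér kernels. Hence

$$m^{-1}E|K_m(x-X_1)|^2\to2\pi f(x),\qquad m^{-1}Ed_m^2(x-X_1)\to f(x)/\pi. \tag{4.1}$$

This proves (a). Since $f$ is bounded near $x$, $Ed_m(x-X_1)=O(\log m)$. Also $|d_m|/\sqrt{nm}\le\sqrt{m/n}\to0$, so Lindeberg's theorem gives (b).

For (c), it suffices to consider subsequences along which the bias divided by $\sqrt{m/n}$ either converges or tends to infinity in modulus. In the first case take real parts and use (b). In the second use (a). ∎

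## 4.2 A Necessary and Sufficient Condition for Consistency

Theorem 4.1 of Hart and Gray treats continuous densities of bounded variation, with $q=o(\sqrt n)$ and an unverified condition on the fitted coefficients. For this class of densities the exact requirement is as follows.

**Theorem 4.1** Fix $p\ge1$, and let $q\to\infty$ with $q=o(n)$.

(a) If $q/n^{1/4}\to\infty$, then $\hat f_{p,q}(x)\xrightarrow{P}f(x)$ for every density of bounded variation and every point $x$ of continuity.

(b) Otherwise there is a continuous periodic density of bounded variation for which $\hat f_{p,q}(0)$ is not consistent.

**Proof:** (a) Take $u=(0,\dots,0,1)$. Since $\phi(v)=O(1/v)$, we have $B_u=1+O(\sqrt n/q)$. Corollary 3.1 gives

$$\hat f_{p,q}(x)-\hat f_{0,q}(x)=O_P(n^{-1/2}+\sqrt n/q^2)=o_P(1).$$

The estimator $\hat f_{0,q}(x)$ is consistent by Lemma 4.1(a) and the Dirichlet-Jordan theorem.

(b) Choose a subsequence $n_k$ along which $q=O(n^{1/4})$. Thin it so that $\lambda_k=q(n_k)-p$ satisfies $\lambda_1>4p$ and $\lambda_{k+1}\ge3\lambda_k$. All limits below are taken along this subsequence.

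Let $\mu$ be the Riesz product $(2\pi)^{-1}\prod_k(1+\cos\lambda_ky)\,dy$. It is a probability measure without atoms. Its Fourier coefficients equal $1/2$ at each $\lambda_k$, and vanish except at the finite sums $\sum\epsilon_k\lambda_k$ with $\epsilon_k\in\{-1,0,1\}$ (Zygmund (1959), Section V.7). Distinct sums of this kind differ by at least $\lambda_1$.

Put $d\nu=-2\sum_{l=p}^{2p}\sin(ly)\,d\mu$. Let $c^0\in\mathbb C^{2p}$ have $c_l^0=0$ for $l<p$ and $c_l^0=1$ for $l\ge p$. Then $\nu$ has total mass zero, and

$$\int e^{-i(\lambda_k+l)y}\,d\nu(y)=\tfrac i2c_l^0,\qquad l=1,\dots,2p.$$

The function $g(y)=\nu([-\pi,y])$ is continuous, periodic and of bounded variation. Let $\bar g$ be its average. For small $\epsilon>0$, $f=(2\pi)^{-1}+2\epsilon(g-\bar g)$ is a positive density. Integration by parts shows that, at $x=0$,

$$a_l=\frac{\epsilon\,c_l^0}{q-p+l}.$$

Put $b=\epsilon/q$. Since $n^{-1/2}=O(q^{-2})$, we have $\hat a/b=c^0+O_P(1/q)$.

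Differencing columns gives $D(c)=\det(c_{j+k}-c_{j+k-1})_{j,k=1}^p$. At $c^0$ this matrix has ones where $j+k=p$ and zeros elsewhere. Hence

$$D(c)=\pm(c_{2p}-c_{2p-1})+O(\|c-c^0\|^2).$$

Also $N(c^0)=\pm1$, since its first row is $(0,\dots,0,1)$ and the complementary minor is anti-triangular with unit antidiagonal. Consider

$$U_n=b^{-2}(\hat a_{2p}-\hat a_{2p-1}).$$

Its mean tends to $-1/\epsilon$, and its variance is $O(q^4/n)=O(1)$. By homogeneity,

$$\frac1{T(\hat a)}=\frac{D(\hat a/b)}{bN(\hat a/b)}=\pm U_n+o_P(1).$$

Here $D(\hat a)\ne0$ with probability tending to one, by Theorem 3.1 and Lemma 3.1(a).

Now $\hat f_{p,q}(0)=\hat f_{0,q-p}(0)+\pi^{-1}\mathrm{Re}\,T(\hat a)$, and the first term is consistent. If $\hat f_{p,q}(0)$ were consistent, then $\mathrm{Re}\,T(\hat a)\xrightarrow{P}0$. The identity $\mathrm{Re}(1/T)=|1/T|^2\,\mathrm{Re}\,T$ would then give $\mathrm{Re}\,U_n\xrightarrow{P}0$. This is impossible, because $\mathrm{Re}\,U_n$ has bounded second moment and its mean tends to $-1/\epsilon$. ∎

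In this example, with $q\asymp n^{1/4}$, the weights used in (a) have $B_u=O(n^{1/4})$. It follows that the exponent 2 of $B_u$ in Theorem 3.1 cannot be lowered, for any $p$.

## 4.3 More Rapid Convergence for Higher Orders

We next extend Theorem 4.4 of Hart and Gray to higher orders and to the density itself.

**Theorem 4.2** Let $x$ be regular with $f(x)>0$. Suppose $1\le p\le q=o(m)$, $m=o(n)$ and $p^2/\sigma=o(n^{1/6})$. If there are nonrandom weight vectors with

$$G_u(x)-F_\infty(x)=o(\sqrt{m/n}),\qquad p^5B_u^2/\sigma=o(\sqrt m),$$

then both (1.1) and (1.3) hold.

**Proof:** By (3.1) and Lemma 4.1(a), $e_p(\hat F_q(x))-F_\infty(x)=o_P(\sqrt{m/n})$. Taking real parts gives the same bound for $\hat f_{p,q}(x)-f(x)$. Now apply Lemma 4.1(c). ∎

To recover the theorem of Hart and Gray, take $p=1$ and

$$u=w(a)=\frac{(a_2,-a_1)}{a_2-a_1}. \tag{4.2}$$

Under their ratio hypothesis, $a_2/a_1\to Re^{ix}\ne1$, so $B_u=O(1)$. The condition on $G_u$ is then (1.2). Their two growth conditions are not needed, and their restrictions on $q$ and $m$ are relaxed to $q=o(m)$ and $m=o(n)$.

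Their statement does not mention the condition $f(x)>0$. Their proof, however, requires $(n/m)\operatorname{var}\hat F_m(x)$ to stay away from zero, and by (4.1) this fails when $f(x)=0$.

## 4.4 Explicit Conditions on the Density

Define $E_n$ by

$$e_p(\hat F_q(x))-F_\infty(x)=[\hat F_q(x)-F_q(x)]+E_n.$$

When $E_n$ is negligible, the ARMA estimator has the stochastic error of $\hat f_{0,q}(x)$ without its bias. The next theorem gives three such situations. In the last two, no smoothness is required away from $x$.

**Theorem 4.3** (a) Fix $p$. Suppose $\sum_{v\ge1}\phi(v)\zeta^v$ continues meromorphically to a neighborhood of $|\zeta|\le R_0$, where $R_0>1$. Suppose it has at most $p$ poles there, counted with multiplicity, all of modulus greater than one. If $q\ge\log n/(2\log R_0)$, then $E_n=O_P(n^{-1/2})$ at every $x$.

(b) Suppose $\int f^{-\beta}<\infty$ for some $\beta>0$, and that $f$ is real analytic near $x$. Put $\kappa=5+1/(2\beta)$. There is a constant $A=A(f,x)$ such that, if

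$$A\log n\le p\le(\log n)^2, \tag{4.3}$$

then $E_n=O_P(p^\kappa n^{-1/2})$ for every sequence $q\ge p$.

(c) Suppose $\int f^{-\beta}<\infty$ for some $\beta>0$. Suppose $f$ agrees near $x$ with a periodic function $f_1$ whose Fourier coefficients satisfy $\sum|v|^{2s}|\phi_1(v)|^2<\infty$, where $s>1/2$. If (4.3) holds with $A=A(f,x)$ large enough, and $q\asymp n^{1/(2s)}$, then $E_n=o_P(\sqrt{q/n})$.

In each case $x$ is regular.

**Proof:** (a) The coefficients $\phi(v)$ decay geometrically, so every point is regular. Let $\alpha(\zeta)=\sum_{j=0}^p\alpha_j\zeta^j$ be the product of the factors $1-\zeta/\zeta_k$ over the poles $\zeta_k$. Its degree may be less than $p$. Multiplication by $\alpha$ removes the poles, so Cauchy's estimate gives $\sum_j\alpha_j\phi(v-j)=O(R_0^{-v})$.

Take $u_{p-j}=\alpha_je^{ijx}/\alpha(e^{ix})$. For all $l\ge1$,

$$r_l=\frac{e^{i(q+l)x}}{\alpha(e^{ix})}\sum_{j=0}^p\alpha_j\phi(q+l-j)=O(R_0^{-q-l}).$$

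Hence $B_u=O(1)$ and $F_\infty(x)-G_u(x)=\sum_{l\ge1}r_l=O(n^{-1/2})$. Apply Corollary 3.1.

(b) The function $g(t)=[f(x-t)-f(x)]/(1-e^{it})$ is integrable on $[-\pi,\pi]$ and analytic near $0$. Summing a geometric series gives

$$F_j(x)=\int_{-\pi}^\pi(e^{it}-e^{i(j+1)t})g(t)\,dt.$$

By the Riemann-Lebesgue lemma, $x$ is regular and $F_\infty(x)=\int e^{it}g(t)\,dt$.

Take the weights of Euler summation, $u_j=2^{-p}\binom pj$. For $l\ge0$ put

$$b_l=F_\infty(x)-\sum_{j=0}^pu_jF_{q-p+l+j}(x)=\int_{-\pi}^\pi e^{i(q-p+l+1)t}\Big(\frac{1+e^{it}}2\Big)^pg(t)\,dt.$$

As a function of $\zeta=e^{it}$, $g$ is holomorphic in a disc about $1$. For small $t_0>0$ we may therefore replace the arc $|t|\le t_0$ by its chord. On the chord and on the remaining arc, $|\zeta|\le1$ and $|1+\zeta|/2\le\cos(t_0/2)$. Thus $b_l=O(\cos^p(t_0/2))$, uniformly in $q\ge p$ and $l\ge0$. This is $O(n^{-1/2})$ if $A$ is large enough.

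Since $F_\infty(x)-G_u(x)=b_0$ and $r_l=b_{l-1}-b_l$, the bias is $O(n^{-1/2})$ and $B_u=O(1)$. By Lemma 3.1(b), Corollary 3.1 applies and its remainder is $O_P(p^\kappa n^{-1/2})$.

(c) Use the same weights. The quantities $F_j$, $b_0$ and $r_l$ are linear in $f$. The integrable function $f-f_1$ vanishes near $x$, so by the argument of (b) its series converges at $x$ and it contributes $O(n^{-1/2})$ to $b_0$ and to each $r_l$.

The series of $f_1$ converges absolutely. Since the weights are positive, its contribution to $r_l$ is at most

$$\max_{v>q-p}|\phi_1(v)|=O(q^{-s})=O(n^{-1/2}).$$

By the Cauchy-Schwarz inequality, its contribution to $b_0$ is at most

$$\sum_{v>q-p}|\phi_1(v)|=o(q^{1/2-s})=o(\sqrt{q/n}).$$

Hence $B_u=O(1)$. Since $p^\kappa=o(\sqrt q)$, Corollary 3.1 gives the result. ∎

Three consequences follow from Lemma 4.1.

First, in case (b) the choice $p=q=\lceil A\log n\rceil$ gives

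$$\hat f_{p,q}(x)-f(x)=O_P\big((\log n)^\kappa/\sqrt n\big). \tag{4.4}$$

The choice $p=q=[(\log n)^2]$ requires no knowledge of $f$, and gives (4.4) with $2\kappa$ in place of $\kappa$.

Second, if $f(x)>0$ in case (a) or (b), then (1.1) and (1.3) hold for $m=[n^\alpha]$, for every $0<\alpha<1$, provided $q=o(m)$.

Third, if $f(x)>0$ and $q=o(n)$, then

$$\sqrt{n/q}\,[\hat f_{p,q}(x)-f(x)]\longrightarrow N(0,f(x)/\pi)\quad\text{in law}$$

in cases (a) and (c), and in case (b) when $p^{2\kappa}=o(q)$. In case (c) the error is of order $n^{-(2s-1)/(4s)}$, which is the usual pointwise minimax rate for Sobolev smoothness $s$ (see Butucea (2001)).

Part (a) may also be compared with the classical theorem of de Montessus de Ballore, in which $p$ must equal the number of poles. Here $p$ need only be an upper bound for that number.

## 4.5 Comparison with Every Truncation Point

So far $m$ has been large enough that the Fourier series estimator loses through its variance alone. We now allow $m$ to be chosen as well as possible. We consider algebraically decaying coefficients, as in Hart (1988). This is the case $|R|=1$, which Hart and Gray exclude. Write $\Delta\psi(v)=\psi(v+1)-\psi(v)$.

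**Theorem 4.4** Suppose $\phi(v)=e^{-iv\theta}\psi(v)$, where $\theta$ is real and, as $v\to\infty$,

$$\psi(v)\sim Kv^{-\rho},\qquad\Delta^3\psi(v)=O(v^{-\rho-3}),\qquad K\ne0,\ \rho>0.$$

Take $p=1$ and $q\asymp n^{1/(2\rho+5)}$. For every $x\ne\theta\pmod{2\pi}$,

$$e_1(\hat F_q(x))-F_\infty(x)=O_P(n^{-(\rho+2)/(2\rho+5)}). \tag{4.5}$$

Let $m\to\infty$ be any nonrandom sequence with $m=o(n)$. Then (1.1) holds at every such $x$ with $f(x)>0$. So does (1.3), except for $x$ in a null set which does not depend on the sequence $m$.

**Proof:** Summing the third differences gives $\Delta^j\psi(v)=O(v^{-\rho-j})$ for $j=1,2$. Let $J$ be a closed arc not containing $\theta$, and put $z=e^{i(x-\theta)}$. Two summations by parts give $F_\infty(x)-F_{v-1}(x)=z^vL_v(x)$, where

$$L_v=\frac{\psi(v)}{1-z}+\frac{z\,\Delta\psi(v)}{(1-z)^2}+\frac{z^2}{(1-z)^2}\sum_{l\ge0}\Delta^2\psi(v+l)z^l. \tag{4.6}$$

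A third summation by parts shows that the last sum is $O(v^{-\rho-2})$. Termwise differentiation shows that its derivative in $x$ is $O(v^{-\rho})$. Thus, uniformly on $J$,

$$|L_v|\asymp v^{-\rho},\qquad L_v'=O(v^{-\rho}). \tag{4.7}$$

In particular, the Fourier series converges uniformly on every such arc, and every $x\ne\theta$ is regular.

The weights (4.2) are bounded, since $a_2/a_1\to z\ne1$. For these weights,

$$z^{-q}(G_u-F_{q-1})=\frac{\psi(q)^2}{(1-z)\psi(q)-z\Delta\psi(q)}=\frac{\psi(q)}{1-z}+\frac{z\,\Delta\psi(q)}{(1-z)^2}+O(q^{-\rho-2}).$$

Comparison with (4.6) gives $G_u-F_\infty=O(q^{-\rho-2})$. Corollary 3.1 and Lemma 4.1(a) now prove (4.5).

It remains to bound the bias of the Fourier series estimator from below. By (4.7), $|F_\infty-F_m|\asymp m^{-\rho}$. For the real part, write

$$\pi[f(x)-f_{0,m}(x)]=|L_{m+1}(x)|\cos\omega_m(x),$$

where $\omega_m$ is a continuous argument of $z^{m+1}L_{m+1}$ on $J$. By (4.7), $\omega_m'=m+O(1)$. The subset of $J$ on which $|\cos\omega_m|<m^{-3/2}$ therefore has measure $O(m^{-3/2})$. Apply the Borel-Cantelli lemma on countably many arcs $J$. For almost every $x$, it follows that $|f(x)-f_{0,m}(x)|$ is at least a positive multiple of $m^{-\rho-3/2}$ for all large $m$.

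For all $m\ge1$ and $t>0$,

$$m^{-t}+\sqrt{m/n}\ge n^{-t/(2t+1)}.$$

By Lemma 4.1(c), the reciprocals of the denominators in (1.1) and (1.3) are $O_P(n^{t/(2t+1)})$, with $t=\rho$ and $t=\rho+3/2$ respectively. The rate in (4.5) corresponds to $t=\rho+2$. Since $t/(2t+1)$ is increasing, both ratios are $O_P(n^{-\epsilon})$ for some $\epsilon>0$. ∎

Repeated integration by parts shows that the hypotheses hold, with $\theta=\pi$, for every $f\in C^\infty[-\pi,\pi]$ whose periodic extension is not infinitely differentiable. Here $\rho-1$ is the lowest order of derivative whose values at the two endpoints differ.

For example, a truncated exponential density has $\rho=1$. At an interior point, the best order of error of $\hat F_m(x)$ is $n^{-1/3}$. The first-order transform attains $n^{-3/7}$, and by Theorem 4.3(b) transforms of logarithmic order attain $n^{-1/2}$ up to logarithms. The Beta$(16,3)$ density used by Hart and Gray is covered in the same way, with $\rho=3$.

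## 4.6 A Summary

The results, all for nonrandom orders $1\le p\le q$, are as follows.

(1) For every density, the ARMA estimator satisfies the finite sample inequality of Theorem 3.1. Its quadratic dependence on $B_u$ cannot be improved.

(2) For fixed $p$ and $q\to\infty$, $q=o(n)$, the condition $q/n^{1/4}\to\infty$ is necessary and sufficient for pointwise consistency for all continuous periodic densities of bounded variation.

(3) At regular points where the density is positive, the more rapid convergence theorem holds for higher orders and for the density itself, provided weights as in Theorem 4.2 exist. Theorem 4.3 supplies such weights under explicit conditions, and leads to rates and limiting distributions.

(4) Under the algebraic decay conditions of Theorem 4.4, a first-order ARMA estimator improves by a power of $n$ on every Fourier series estimator with $m\to\infty$, $m=o(n)$, at almost every point where the density is positive.

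We have not tried to optimize the power $p^5$ in Theorem 3.1. Nor do the results bound the MISE or the uniform error, since a fitted pole may lie near the unit circle at a random location. These questions, and the effect of choosing $p$ and $q$ from the data, remain open.

# LIST OF REFERENCES

Baker, G.A. and Graves-Morris, P. (1996). *Padé Approximants*, 2nd ed., Cambridge University Press.

Beckermann, B. and Matos, A.C. (2015). "Algebraic properties of robust Padé approximants," *Journal of Approximation Theory*, 190, 91-115.

Bürgisser, P., Cucker, F., and Lotz, M. (2006). "Smoothed analysis of complex conic condition numbers," arXiv:math/0605635.

Butucea, C. (2001). "Exact adaptive pointwise estimation on Sobolev classes of densities," *ESAIM: Probability and Statistics*, 5, 1-31.

Costin, O., Dunne, G.V., and Meynig, M. (2022). "Noise effects on Padé approximants and conformal maps," arXiv:2208.02410.

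Demmel, J.W. (1988). "The probability that a numerical analysis problem is difficult," *Mathematics of Computation*, 50, 449-480.

Dostoglou, S. and Valettas, P. (2024). "On the clustering of Padé zeros and poles of random power series," arXiv:2401.11532.

Hart, J.D. (1988). "An ARMA type probability density estimator," *Annals of Statistics*, 16, 842-855.

Hart, J.D. and Gray, H.L. (1981). "On ARMA probability density estimation," Technical Report No. 156, Department of Statistics, Southern Methodist University.

Juditsky, A. and Nemirovski, A. (2009). "Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities," *Applied and Computational Harmonic Analysis*, 27, 157-179.

Kane, D.M. (2014). "The correct exponent for the Gotsman-Linial conjecture," *Computational Complexity*, 23, 151-175.

Shanks, D. (1955). "Non-linear transformations of divergent and slowly convergent sequences," *Journal of Mathematics and Physics*, 34, 1-42.

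Zygmund, A. (1959). *Trigonometric Series*, Vol. I, 2nd ed., Cambridge University Press.
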